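# Unbalancing Sliced Optimal Transport Gives Dimension-Free Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unbalanced optimal transport (UOT) is a standard way to make a transport loss ignore outliers, and slicing is a standard way to make it scale with the dimension $d$. The two operations can be applied in either order, giving sliced unbalanced OT (SUOT) and unbalanced sliced OT (USOT). We prove that the order decides whether the loss is robust in high dimension. Suppose an adversary corrupts a fraction $\varepsilon$ of the data. Minimizing USOT with a partial-transport penalty, over any model with bounded directional moments, attains the dimension-free minimax rates for the mean and covariance. The reweighted data are minimax optimal in max-sliced Wasserstein distance. Polynomially many samples and uniformly random projections suffice. The Kullback–Leibler penalty also gives dimension-free error on sub-Gaussian models. In contrast, SUOT, or UOT with subexponentially many samples, misestimates a Gaussian mean by order $\varepsilon\sqrt d$ for every penalty strength $\rho$. An exact high-dimensional limit explains the gap: USOT matches one more moment each time $\rho$ is divided by $d$. Finally, for Gaussian location with added outliers, we show that a trimmed USOT loss has no bad stationary point, and we give a polynomial-time algorithm.

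## 1 Introduction

Many learning procedures fit a model by minimizing a discrepancy between the model and the data. When part of the data is corrupted, the discrepancy determines how much of the corruption reaches the fit. This is most delicate in high dimension. A typical sample of a standard Gaussian in $\mathbb R^d$ lies at distance $\sqrt d$ from its mean. A fraction $\varepsilon$ of outliers placed at that distance looks harmless point by point, yet can move the mean by $\varepsilon\sqrt d$. A loss is robust in high dimension only if it removes this factor $\sqrt d$ at a reasonable statistical and computational cost.

**Robust Optimal Transport.** Relaxing the marginal constraints of OT lets it discard mass, and this is widely used against outliers (Balaji et al., 2020; Mukherjee et al., 2021; Jacobs et al., 2026). Nietert et al. (2023) give minimax guarantees for minimum partial OT estimators, with errors measured in Wasserstein distance and growing with $d$. Sliced partial OT was developed by Bonneel & Coeurjolly (2019) and Bai et al. (2023). Bonet et al. (2024) generalized it to SUOT, which reweights each projection separately. They also introduced USOT, which uses one reweighting for all projections. In their experiments USOT removes outliers that SUOT retains, and it classifies documents more accurately. They prove no robustness guarantee for either loss.

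**High-Dimensional Robust Statistics.** Dimension-free errors are usually obtained by searching for the worst direction. Minimum distance estimators (Donoho & Liu, 1988) do so through a nonconvex maximization over halfspaces or discriminators (Chen et al., 2018; Gao et al., 2019; Zhu et al., 2022a). Efficient estimators use eigenvectors or sum-of-squares certificates (Diakonikolas et al., 2016; Kothari et al., 2018). Closest to our setting, Nietert et al. (2022) determined the minimax risks in sliced and max-sliced Wasserstein distance; see also Nietert et al. (2024) and Pittas & Pensia (2024). In those works the sliced distance measures the error, while the estimator is a projection in a different distance or a spectral filter.

**Contributions.** We show that USOT has dimension-free robustness, although it is a convex program built on random directions that ignore the data. With the partial penalty it attains minimax rates over arbitrary moment-bounded models (Theorem 3.2). With the KL penalty we determine how its error depends on $\rho$ (Theorem 3.1). The reason is that USOT controls *every* direction (Proposition 3.3), through a hierarchy of moment problems that we identify exactly (Theorem 3.4). Neither SUOT nor UOT has this robustness (Theorem 3.5). For a Gaussian mean, with $n$ samples and $K$ projections, the results are as follows.

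| Loss | Worst-case error | Regime |
|---|---|---|
| UOT, KL or partial | $\ge c\,\varepsilon\sqrt d$ | every $\rho$; $n\le e^{c\varepsilon^4d}$ |
| SUOT, KL or partial | $\ge c\,\varepsilon\sqrt d$ | every $\rho$; $n=\infty$ |
| USOT, KL | $\le C\sqrt\varepsilon$ | $K\asymp d^2$; $n=\mathrm{poly}(d,1/\varepsilon)$ |
| USOT, partial | $\le C\varepsilon$ (optimal) | $n,K$ polynomial in $d$ for fixed $\varepsilon$ |

To our knowledge, these are the first guarantees of this kind for a transport loss that involves no optimization over directions.

**Outline.** Section 2 fixes the setting. Section 3 states the robustness results and compares the three losses. Section 4 treats the minimization over the model. Proofs are in the appendices.

## 2 Background

We set up notation, then recall the losses and the contamination model.

### 2.1 Notations

Throughout, $d\ge2$, and $c,C>0$ are absolute constants that may change from line to line. We assume $0<\varepsilon\le c$.

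We write $m(\alpha)$ for the mass of a positive measure and $\|\alpha-\beta\|$ for the mass of $|\alpha-\beta|$. A probability measure $\alpha$ has mean $b_\alpha$ and covariance $\Sigma_\alpha$. The image of $\alpha$ under $x\mapsto\theta\cdot x$ is $\theta_\sharp\alpha$, and $\gamma_u=\mathcal N(u,I_d)$.

Let $\sigma$ be the uniform law on $\mathbb S^{d-1}$. Let $\sigma_K$ be the empirical measure of $K$ independent draws from $\sigma$, independent of the clean data. We allow $K=\infty$, with $\sigma_\infty=\sigma$.

On $\mathbb R$, $W_j$ is the Wasserstein distance of order $j$, and $\mathrm{BL}(P,Q)$ is the supremum of $\int f\,d(P-Q)$ over $1$-Lipschitz $f$ with $|f|\le1$. Their max-sliced versions are
$$\mathrm{MSW}_j(\alpha,\beta)=\sup_{|v|=1}W_j(v_\sharp\alpha,v_\sharp\beta),\qquad \mathrm{MBL}(\alpha,\beta)=\sup_{|v|=1}\mathrm{BL}(v_\sharp\alpha,v_\sharp\beta).$$

### 2.2 Unbalanced and Sliced Optimal Transport

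Let $\mathrm{OT}$ be the optimal transport cost for $|x-y|^2$, equal to $+\infty$ between measures of different masses. Set $\mathrm{SOT}(\pi_1,\pi_2)=\int\mathrm{OT}(\theta_\sharp\pi_1,\theta_\sharp\pi_2)\,d\sigma_K(\theta)$. For a superlinear entropy function $\varphi$, let $\mathrm D_\varphi(\pi|\alpha)=\int\varphi(d\pi/d\alpha)\,d\alpha$ if $\pi\ll\alpha$, and $+\infty$ otherwise.

**Definition 2.1** (Bonet et al., 2024). For $\rho>0$,
$$\begin{aligned}
\mathrm{UOT}(\alpha,\beta)&=\inf_{\pi_1,\pi_2\ge0}\ \mathrm{OT}(\pi_1,\pi_2)+\rho\mathrm D_\varphi(\pi_1|\alpha)+\rho\mathrm D_\varphi(\pi_2|\beta),\\
\mathrm{SUOT}(\alpha,\beta)&=\int\mathrm{UOT}(\theta_\sharp\alpha,\theta_\sharp\beta)\,d\sigma_K(\theta),\\
\mathrm{USOT}(\alpha,\beta)&=\inf_{\pi_1,\pi_2\ge0}\ \mathrm{SOT}(\pi_1,\pi_2)+\rho\mathrm D_\varphi(\pi_1|\alpha)+\rho\mathrm D_\varphi(\pi_2|\beta).
\end{aligned}\tag{1}$$

We consider two settings. The *KL setting* uses $\varphi_{\rm KL}(t)=t\log t-t+1$, and is the one implemented by Bonet et al. (2024). The *partial setting* uses $\varphi_{\rm P}(t)=1-t$ on $[0,1]$ and $+\infty$ elsewhere, so that mass can only be deleted. Note that $\varphi_{\rm KL}\le\varphi_{\rm P}$. In both settings, optimal marginals $(\pi_1,\pi_2)$ exist by weak compactness and lower semicontinuity.

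### 2.3 Robust Estimation

Let $\mu_n$ be the empirical measure of $n$ independent samples from $\mu$.

**Definition 2.2** (Contamination). An *$\varepsilon$-corruption* $\alpha$ is the empirical measure obtained after replacing at most $\varepsilon n$ samples by arbitrary points. For $n=\infty$, it is any probability measure with $\|\alpha-\mu\|\le2\varepsilon$. An *additive* corruption is $\alpha=(1-\varepsilon)\mu_n+\varepsilon\nu$, where $\nu$ is a finitely supported probability measure. The adversary may look at the samples and at the directions.

For even $k$, let $\mathcal G_k$ be the set of probability measures with $\int|v\cdot(x-b_\beta)|^k\,d\beta\le1$ for all unit $v$. Let $\mathcal G_{\rm sg}$ be the set of those with $\int e^{u\cdot(x-b_\beta)}d\beta\le e^{|u|^2/2}$ for all $u$.

A *model* $\mathcal P$ is any set of probability measures containing $\mu$. We call $\beta\in\mathcal P$ a *fit* if $\mathrm{USOT}(\alpha,\beta)\le50\rho\varepsilon$. Under the assumptions of our upper bounds, $\mathrm{USOT}(\alpha,\mu)\le9\rho\varepsilon$. Every minimizer of $\mathrm{USOT}(\alpha,\cdot)$ over $\mathcal P$, exact or up to an error $\rho\varepsilon$, is then a fit.

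## 3 Robustness of Unbalanced Sliced OT and Sliced Unbalanced OT

We first give the guarantees for USOT, then describe the mechanism behind them, and finally turn to SUOT and UOT. The proofs are in Appendix A.

### 3.1 Minimum Unbalanced Sliced OT Estimation

We start with the KL setting.

**Theorem 3.1** (USOT: Robustness in the KL setting). *Let $\rho\le\varepsilon$ and $K\ge Cd^2$.*

*(i) Let $\mathcal P\subset\mathcal G_{\rm sg}$ and $n\ge C(\rho\varepsilon)^{-2}$. With probability at least $0.9$, for every $\varepsilon$-corruption $\alpha$, we have $\mathrm{USOT}(\alpha,\mu)\le9\rho\varepsilon$, and every fit $\beta$ satisfies*
$$|b_\beta-b_\mu|\le C\big(\sqrt\varepsilon+\varepsilon^{3/4}(\rho d^2)^{1/4}\big).\tag{2}$$
*For additive corruptions of a log-concave $\mu$, it suffices that $n/\log n\ge C/(\rho\varepsilon)$.*

*(ii) Suppose also that $\rho\ge1/(\varepsilon d^2)$. There is $\alpha=(1-\varepsilon)\gamma_0+\varepsilon\gamma_z$ such that, with probability at least $0.9$, every minimizer of $u\mapsto\mathrm{USOT}(\alpha,\gamma_u)$ satisfies $|u|\ge c\,\varepsilon^{3/4}(\rho d^2)^{1/4}$.*

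Thus (2) is sharp in $\varepsilon$, $\rho$ and $d$ over the whole range $1/(\varepsilon d^2)\le\rho\le\varepsilon$. Across this range the error falls from $\varepsilon\sqrt d$ to $\sqrt\varepsilon$. At its lower end, $n\asymp d^4$ samples suffice, or $n\asymp d^2\log d$ in the additive log-concave case.

In the partial setting, decreasing $\rho$ further gives optimal rates. The next theorem is our main result. It covers both the fitted model and the reweighted data.

**Theorem 3.2** (USOT: Minimax rates in the partial setting). *Let $k\ge2$ be even and assume*
$$\rho\le\varepsilon\Big(\frac{\varepsilon}{kd}\Big)^k,\qquad n,K\ge C\Big(\frac{d}{\rho\varepsilon^2}\Big)^2.\tag{3}$$
*Let $\mathcal P\subset\mathcal G_k$ or $\mathcal P\subset\mathcal G_{\rm sg}$. With probability at least $0.9$, for every $\varepsilon$-corruption $\alpha$, we have $\mathrm{USOT}(\alpha,\mu)\le9\rho\varepsilon$, and every fit $\beta$ satisfies the following.*

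*(i) Suppose $\mathcal P\subset\mathcal G_k$, and let $\hat\pi=\pi_1/m(\pi_1)$, where $(\pi_1,\pi_2)$ is optimal for $\mathrm{USOT}(\alpha,\beta)$. Then*
$$\mathrm{MSW}_1(\hat\pi,\mu)+|b_\beta-b_\mu|\le C\varepsilon^{1-1/k}.$$
*If $k\ge4$, then also*
$$\mathrm{MSW}_2^2(\hat\pi,\mu)+\|\Sigma_\beta-\Sigma_\mu\|_{\rm op}\le C\varepsilon^{1-2/k}.$$

*(ii) Suppose $\mathcal P\subset\mathcal G_{\rm sg}$ and $k\ge\varepsilon^{-2}$. Then*
$$\mathrm{MBL}(\beta,\mu)\le C\varepsilon,\qquad \mathrm{MSW}_1(\beta,\mu)\le C\varepsilon\sqrt{\log(1/\varepsilon)}.$$
*For $\mathcal P=\{\gamma_u:u\in\mathbb R^d\}$, this gives $|b_\beta-b_\mu|\le C\varepsilon$.*

No estimator improves these rates, even with $n=\infty$. For the max-sliced rates in (i), this is Theorem 2 of Nietert et al. (2022). The other rates follow from the usual two-point arguments. One compares $\delta_0$ with $(1-\varepsilon)\delta_0+\varepsilon\delta_z$, for $|z|=c\varepsilon^{-1/k}$ or $|z|=c\sqrt{\log(1/\varepsilon)}$, and one compares $\gamma_0$ with $\gamma_{\varepsilon e_1}$. The moment bounds need no sum-of-squares certificate.

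The model can also be accessed by simulation. For a location family in $\mathcal G_{\rm sg}$, or in $\mathcal G_k$ with $k\ge6$, one may replace the model by the translates of one simulated sample of size $C(\rho\varepsilon)^{-2}$ (Remark A.6). Each evaluation of the loss is then a linear program of polynomial size.

### 3.2 Unbalanced Sliced OT as a Hierarchy of Moment Problems

A difference in the $j$-th moment along a single direction contributes about $d^{-j}$ to SOT. Once $\rho\ll d^{-j}$, it is cheaper to reweight the measures than to pay this cost. Since the reweighting is common to all slices, it has to repair the moment in $\mathbb R^d$ itself. The next result makes this precise.

**Proposition 3.3** (USOT: Control of every direction). *Consider the partial setting, with $k$ even and $\rho,K$ as in (3). With probability at least $0.99$, the following holds for all probability measures $\alpha,\beta$.*

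*(i) Let $(\pi_1,\pi_2)$ be optimal and $w(x)=\exp(-\varepsilon|x-x_0|^2/2d)$, for any $x_0\in\mathbb R^d$. For every unit $v$ and $0\le j\le k$,*
$$\Big|\int(v\cdot(x-x_0))^j\,w\,d(\pi_1-\pi_2)\Big|\le2\varepsilon\sqrt{j!}\,k^{-k/2}\le2\varepsilon.\tag{4}$$

*(ii) If $\beta\in\mathcal G_{\rm sg}$ and $k\ge\varepsilon^{-2}$, then*
$$\mathrm{MBL}(\alpha,\beta)-C\varepsilon\ \le\ \rho^{-1}\mathrm{USOT}(\alpha,\beta)\ \le\ \|\alpha-\beta\|.\tag{5}$$

Nothing is assumed about $\alpha$ in (5). The upper bound says that corruption is cheap. The lower bound says that a discrepancy in any one direction is expensive.

The scale $d^{-k}$ is exact. To see this, we use the hidden-direction distributions of Diakonikolas et al. (2017). For compactly supported probability measures $P,Q$ on $\mathbb R$, define
$$\mathrm M_k(P,Q)=\inf\Big\{\mathrm D_\varphi(P'|P)+\mathrm D_\varphi(Q'|Q)\ :\ \int s^j\,d(P'-Q')=0\ \text{ for }0\le j\le k\Big\}.$$

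**Theorem 3.4** (High-dimensional limit). *Consider either setting, with $K=\infty$, and fix an integer $k\ge0$. Let $\alpha_d=P\otimes\mathcal N(0,I_{d-1})$ and $\beta_d=Q\otimes\mathcal N(0,I_{d-1})$. If $\rho d^k\to0$ and $\rho d^{k+1}\to\infty$ as $d\to\infty$, then*
$$\rho^{-1}\mathrm{USOT}(\alpha_d,\beta_d)\longrightarrow\mathrm M_k(P,Q).$$
*In contrast, $\sup_{\rho>0}\rho^{-1}\mathrm{SUOT}(\alpha_d,\beta_d)=O(d^{-1/2})$.*

It matters that mass cannot be created cheaply. With the full total variation penalty $\rho\|\pi_i-\cdot\|$, the limit is zero whenever $1/\rho$ is polynomial in $d$ (Remark A.7).

### 3.3 Comparative Analysis with Sliced Unbalanced and Unbalanced OT

Slicing after unbalancing, or not slicing at all, loses the factor $\sqrt d$.

**Theorem 3.5** (SUOT, UOT: Lower bounds). *Each statement below holds with probability at least $0.9$, simultaneously for both settings and all $\rho>0$.*

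*(i) Let $K\ge Cd^2$ and $\alpha=(1-\varepsilon)\gamma_0+\varepsilon\gamma_{c_0\sqrt d\,e_1}$, for a small absolute constant $c_0$. Every minimizer of $u\mapsto\mathrm{SUOT}(\alpha,\gamma_u)$ satisfies $|u|\ge c\,\varepsilon\sqrt d$.*

*(ii) Let $2/\varepsilon\le n\le\exp(c\varepsilon^4d)$. Draw $n$ samples from $\gamma_0$, replace the last $\lfloor\varepsilon n\rfloor$ by $\sqrt d\,e_1$, and let $\alpha$ be the empirical measure. Every minimizer of $u\mapsto\mathrm{UOT}(\alpha,\gamma_u)$ satisfies $|u|\ge c\,\varepsilon\sqrt d$.*

The two failures have different causes. In (i), a typical projection of the outliers looks like a small translation of the clean law. In (ii), the empirical UOT loss depends essentially only on the distances from $u$ to the data points.

## 4 Computing the Estimator by Alternating Minimization

Evaluating USOT is a convex problem, but minimizing it over a model generally is not. We now show that this causes no difficulty for Gaussian location with added outliers.

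### 4.1 A Trimmed Unbalanced Sliced OT Solver

Let $\mathcal W$ be the set of probability measures $p\le\alpha/(1-\varepsilon)$, and set
$$L(u)=\min_{p\in\mathcal W}\mathrm{SOT}(p,\gamma_u).\tag{6}$$
This is USOT with two different entropy functions: the convex indicator of $[0,1/(1-\varepsilon)]$ for the data, and that of $\{1\}$ for the model. It has no parameter $\rho$. The set $\mathcal W$ is the trimming set of Álvarez-Esteban et al. (2008).

> **Algorithm 1 – Trimmed USOT**
>
> **Input:** $\alpha$, $\varepsilon$, $\sigma_K$, $T$.
>
> $u_0\leftarrow b_\alpha$
>
> **for** $j=0,\dots,T-1$:
> 1. Find $p_{j+1}\in\mathcal W$ with $\mathrm{SOT}(p_{j+1},\gamma_{u_j})\le L(u_j)+\frac12(\varepsilon/d)^3$.
> 2. Set $u_{j+1}\leftarrow b_{p_{j+1}}$.
>
> **Return** $u_T$.

### 4.2 Convergence Properties and Complexity

**Theorem 4.1** (Trimmed USOT: Global convergence). *Let $\mu=\gamma_{u^*}$, $K\ge Cd^2$ and $n/\log n\ge Cd^2/\varepsilon^2$. With probability at least $0.9$, the following holds for every additive corruption $\alpha$. Every Clarke stationary point $u$ of $L$ satisfies*
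$$|u-u^*|\le C\varepsilon\sqrt{\log(1/\varepsilon)}.$$
*The same bound holds for $u_T$ once $T\ge C(d/\varepsilon+\log(2+D))$, where $D$ is the diameter of the support of $\alpha$.*

Step 1 minimizes a convex function of the weights over a simplex with box constraints. The function is evaluated with $K$ sorts, so the step takes polynomial time, for instance by the ellipsoid method.

Benign landscapes were known for spectral objectives (Cheng et al., 2020; Zhu et al., 2022b). Our proof, given in Appendix B, borrows their idea of moving the weights toward the clean sample.

## 5 Conclusion

Using one reweighting for all slices turns an average over random projections into a loss that controls every direction. This gives dimension-free, minimax robustness, which neither SUOT nor UOT provides.

We have not optimized the exponents in (3), and spectral filters designed for mean estimation need fewer samples. Our optimization guarantee covers only Gaussian location with added outliers. Extending it to richer models remains open.

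## A Postponed proofs for Section 3

### A.1 Preliminary lemmas

We use the VC inequality: over a class of sets of VC dimension $V$, the expected uniform deviation of an empirical measure of size $n$ is at most $C\sqrt{V/n}$ (Vershynin, 2018, Chapter 8). We also use the Donsker–Varadhan inequality for probability measures,
$$\int f\,dp\le\mathrm{KL}(p|\alpha)+\log\int e^f\,d\alpha.\tag{7}$$

The squared Hellinger distance $\mathsf H^2=\int(\sqrt{dp}-\sqrt{dp'})^2$ is at most $\mathrm{KL}(p|p')$ and at most $\|p-p'\|$. If $\mathsf H^2\le1/4$, then
$$(v\cdot(b_p-b_{p'}))^2\le4\mathsf H^2\,v^\top(\Sigma_p+\Sigma_{p'})v.\tag{8}$$
Indeed, call the left side $\delta^2$. Cauchy–Schwarz applied to $\int v\cdot(x-b_p)\,d(p-p')$ gives $\delta^2\le2\mathsf H^2(v^\top(\Sigma_p+\Sigma_{p'})v+\delta^2)$.

For measures $P,Q$ on $\mathbb R$ of equal mass, with distribution functions $F,G$,
$$W_1(P,Q)=\int|F-G|\,ds,\qquad \mathrm{OT}(P,Q)\le4\int|s|\,|F-G|\,ds.\tag{9}$$
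The second bound follows by integrating $(x-y)^2\le2\big|x|x|-y|y|\big|$ against the monotone coupling.

Let $\alpha,\beta$ be probability measures. Taking $\pi_1=\pi_2=\alpha\wedge\beta$ shows that UOT and USOT are at most $\rho\|\alpha-\beta\|\le2\rho$ in both settings. Write the optimal marginals as $Mp$ and $Mq$, with $p,q$ probability measures. Since $\mathrm D_{\varphi_{\rm KL}}(Mp|\alpha)=M\,\mathrm{KL}(p|\alpha)+\varphi_{\rm KL}(M)$, we always have $M\le e$. Moreover, if $\mathrm{USOT}(\alpha,\beta)\le\rho\eta$ with $\eta\le1/4$, then $M\ge1/2$ and
$$\mathrm{SOT}(p,q)\le2\rho\eta,\qquad\mathrm{KL}(p|\alpha)+\mathrm{KL}(q|\beta)\le2\eta.\tag{10}$$

**Lemma A.1** (Random directions). *If $K\ge Cd^2$, then with probability at least $0.99$:*

- *(D1) $\sigma_K\{|\theta^\top B\theta|\ge\|B\|_F/2d\}\ge c$ for every symmetric matrix $B$;*
- *(D2) $\int(\theta\cdot z)^4\,d\sigma_K\le C|z|^4/d^2$ for every $z$;*
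- *(D3) $|(\sigma_K-\sigma)\{|\theta\cdot z|>1\}|\le C\sqrt{d/K}$ for every $z$.*

*Proof.* We have
$$\int(\theta^\top B\theta)^2d\sigma=\frac{(\operatorname{tr}B)^2+2\|B\|_F^2}{d(d+2)}\ge\frac{\|B\|_F^2}{d^2}.$$
Write a standard Gaussian vector as $R\theta$, with $R$ independent of $\theta$. Gaussian hypercontractivity and $\mathbb ER^8\ge(\mathbb ER^4)^2$ show that the fourth moment of $\theta^\top B\theta$ is at most $81$ times the square of its second moment. The Paley–Zygmund inequality gives (D1) for $\sigma$. The sets in (D1) and (D3) form classes of VC dimension $O(d^2)$ and $O(d)$, so the VC inequality gives both claims for $\sigma_K$.

Claim (D2) is immediate for $K=\infty$. Otherwise, let $\Theta$ have rows $\theta_i$, and let $\Gamma$ be the Gaussian matrix with rows $R_i\theta_i$. Jensen's inequality and Chevet's inequality (Vershynin, 2018, Chapter 8) give
$$\mathbb ER\cdot\mathbb E\|\Theta\|_{2\to4}\le\mathbb E\|\Gamma\|_{2\to4}\le C(K^{1/4}+\sqrt d)\le CK^{1/4}.$$
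Since $\mathbb ER\ge c\sqrt d$, Markov's inequality concludes. ∎

From now on, we work on this event whenever slicing is involved.

**Lemma A.2** (First two moments). *Let $p,q$ be probability measures with $\Sigma_q\preceq2I$ and $S=\mathrm{SOT}(p,q)<\infty$. Then*
$$|b_p-b_q|^2\le CdS,\qquad\|\Sigma_p-\Sigma_q\|_F\le Cd(\sqrt S+S).\tag{11}$$

*Proof.* By (D1), $\int|\theta^\top B\theta|\,d\sigma_K\ge c\|B\|_F/d$. Taking $B=xx^\top$ shows that $p$ has a second moment. Let $W_\theta=W_2(\theta_\sharp p,\theta_\sharp q)$. On each slice, the means differ by at most $W_\theta$, and so do the standard deviations. Hence the variances differ by at most $3W_\theta+W_\theta^2$. Now take $B=(b_p-b_q)(b_p-b_q)^\top$ and $B=\Sigma_p-\Sigma_q$. ∎

The next estimate is of a standard type; see Wu & Yang (2020) and Chen & Niles-Weed (2022).

**Lemma A.3** (Gaussian mixtures). *Let $P,Q$ be compactly supported probability measures on $\mathbb R$ with moments $P_j,Q_j$, where $Q_1=0$ and $Q_2\le1$. Let $\mathcal N=\mathcal N(0,1)$. Then both $\chi^2(P*\mathcal N|Q*\mathcal N)$ and $W_2^2(P*\mathcal N,Q*\mathcal N)$ are at most $7\sum_{j\ge1}(P_j-Q_j)^2/j!$. In particular, for $\lambda\in[0,1]$, $t\in\mathbb R$ and $P_{\lambda,t}=(1-\lambda)\mathcal N(0,1)+\lambda\mathcal N(t,1)$,*
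$$\max\big\{\chi^2(P_{\lambda,t}|\mathcal N(\lambda t,1)),\ W_2^2(P_{\lambda,t},\mathcal N(\lambda t,1))\big\}\le4\lambda^2t^4e^{t^2}.\tag{12}$$

*Proof.* Let $f,g,\phi$ be the densities of $P*\mathcal N$, $Q*\mathcal N$ and $\mathcal N$, and let $F,G$ be the distribution functions of the first two. In terms of Hermite polynomials, $f-g=\phi\sum_j(P_j-Q_j)\mathrm{He}_j/j!$. Hence
$$\int\frac{(f-g)^2}{\phi}=\sum_{j\ge1}\frac{(P_j-Q_j)^2}{j!},\qquad\int\frac{(F-G)^2}{\phi}=\sum_{j\ge1}\frac{(P_j-Q_j)^2}{j\cdot j!}.$$
Jensen's inequality gives $g\ge e^{-1/2}\phi$, and $W_2^2\le4\int(F-G)^2/g$ by Peyre (2018). This proves the first claim.

For (12), take $Q=\delta_0$ and $P=(1-\lambda)\delta_{-\lambda t}+\lambda\delta_{(1-\lambda)t}$. Then $P_1=0$ and $|P_j|\le\lambda|t|^j$ for $j\ge2$. ∎

### A.2 Control of every direction: Proof of Proposition 3.3

Outliers can be arbitrarily far away, so SOT does not control raw moments of order above two. It does control moments damped by a wide Gaussian window. We use the representation of radial kernels as averages over slices (see Hertrich, 2024).

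**Lemma A.4** (Windowed moments). *Let $\pi_1,\pi_2$ have the same mass, at most $1$. Let $\tau>0$ and $w(x)=e^{-\tau|x|^2/2d}$. For every unit $v$ and $j\ge0$,*
$$\Big|\int(v\cdot x)^jw\,d(\pi_1-\pi_2)\Big|^2\le j!\Big(\frac d\tau\Big)^j\Big(\tau\,\mathrm{SOT}(\pi_1,\pi_2)+\frac{Cd}{\sqrt K}\Big).\tag{13}$$

*Proof.* Put $\Delta=\pi_1-\pi_2$. Expand the last factor of $w(x-y)=w(x)w(y)e^{\tau x\cdot y/d}$. The resulting series is absolutely bounded by $1$, so
$$\iint w(x-y)\,d\Delta\,d\Delta=\sum_{j\ge0}\frac{(\tau/d)^j}{j!}\Big\|\int x^{\otimes j}w\,d\Delta\Big\|_F^2.$$
It suffices to bound the left side by the last factor in (13).

Let $R$ have the $\chi_d$ distribution and put $h(s)=\mathbb E\cos(Rs)$. Then $w(z)=\int h(\sqrt{\tau/d}\,\theta\cdot z)\,d\sigma(\theta)$. Define $w_K$ by the same formula with $\sigma_K$. Using $|e^{is}-e^{it}|\le|s-t|$ and Cauchy–Schwarz along optimal one-dimensional plans,
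$$\iint w_K(x-y)\,d\Delta\,d\Delta=\int\mathbb E\Big|\int e^{i\sqrt{\tau/d}\,R\,\theta\cdot x}d\Delta(x)\Big|^2d\sigma_K\le\frac\tau d\,\mathbb ER^2\,\mathrm{SOT}(\pi_1,\pi_2).$$
Since $\mathbb ER^2=d$ and $\|\Delta\|\le2$, it remains to show that $\sup|w-w_K|\le Cd/\sqrt K$.

We have $h(s)=1+\int_0^\infty h'(t)\mathbf 1_{|s|>t}\,dt$. By (D3), it is enough to prove $\int_0^\infty|h'|\le5\sqrt d$. Let $g(r)\propto r^de^{-r^2/2}$ be the $\chi_{d+1}$ density. Then $h'(t)=-\mathbb ER\int_0^\infty g(r)\sin(rt)\,dr$. Moreover $g''=((d/r-r)^2-d/r^2-1)g$ has integral zero, so
$$\int|g''|\le2\int(d/r^2+1)g=2\Big(\frac d{d-1}+1\Big)\le6.$$
Two integrations by parts give $|h'(t)|\le\sqrt d\min(1,6/t^2)$, and the claim follows. ∎

*Proof of Proposition 3.3.* (i) Translate so that $x_0=0$, and apply (13) with $\tau=\varepsilon$. We have $\mathrm{SOT}(\pi_1,\pi_2)\le2\rho$ and $Cd/\sqrt K\le2\rho\varepsilon$. So the right side of (13) is at most $4\rho\varepsilon\,j!(d/\varepsilon)^k\le4\varepsilon^2j!\,k^{-k}$.

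(ii) The upper bound was shown in Appendix A.1. The lower bound passes from moments to test functions, a classical step that is also used in testable learning (Gollakota et al., 2023).

Translate so that $b_\beta=0$, take $x_0=0$, and put $\alpha'=w\pi_1$ and $\beta'=w\pi_2$. Since $\Sigma_\beta\preceq I$, we have $\int(1-w)\,d\beta\le\varepsilon/2$. With (4) for $j=0$, this gives
$$\|\alpha-\alpha'\|+\|\beta-\beta'\|\le2(1-M)+3\varepsilon\le\rho^{-1}\mathrm{USOT}(\alpha,\beta)+3\varepsilon.$$
It remains to show that $|\int f(v\cdot x)\,d(\alpha'-\beta')|\le C\varepsilon$ for unit $v$ and $1$-Lipschitz $f$ with $|f|\le1$.

Let $J$ be the probability density proportional to $(\sin(s/4)/s)^4$. Its Fourier transform is supported in $[-1,1]$. Set $T=\sqrt k/(2e)$ and $f_T=f*TJ(T\,\cdot)$. Then $|f-f_T|\le C/T\le C\varepsilon$. Bernstein's inequality for bounded band-limited functions gives $|f_T^{(j)}|\le T^j$.

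Let $\Delta_j=\int(v\cdot x)^j\,d(\alpha'-\beta')$. Sub-Gaussianity gives $\int(v\cdot x)^kd\beta'\le2k^{k/2}$, hence $\int(v\cdot x)^kd\alpha'\le2k^{k/2}+|\Delta_k|$. Expand $f_T$ at $0$ with a remainder of order $k$, which is even. By (4) and $k!\ge(k/e)^k$,
$$\Big|\int f_T(v\cdot x)\,d(\alpha'-\beta')\Big|\le\sum_{j\le k}\frac{T^j}{j!}|\Delta_j|+\frac{4T^kk^{k/2}}{k!}\le3\varepsilon+4\cdot2^{-k}\le C\varepsilon.\qquad∎$$

### A.3 Sampling under adversarial deletions

The adversary chooses which clean points survive. We therefore need to match every large part of $\mu_n$ with a part of $\mu$.

**Lemma A.5.** *Let $B$ be a Borel set and $A=1+\sup_{|\theta|=1}\int_B|\theta\cdot x|^5d\mu$. Let $0<\delta\le1/2$ and $n\ge CA/\delta^2$. With probability at least $0.99$, the following holds. For every $\pi\le\mu_n|_B$ of mass at least $1/2$, there are $\lambda\in[1-\delta,1]$ and $\pi'\le\mu$ with $\mathrm{SOT}(\lambda\pi,\pi')\le\delta$. The same holds with $\mu$ and $\mu_n$ exchanged.*

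*Proof.* Condition on $\sigma_K$. Let $\chi_x(\theta,s)$ be the indicator that $s$ lies between $0$ and $\theta\cdot x$. Define
$$\Phi(x)=\mathbf 1_B(x)(\sqrt A,\chi_x)\ \in\ \mathbb R\oplus L^2\big(\sigma_K\otimes s^2(1+s^2)\,ds\big).$$
Then $\int\|\Phi\|^2d\mu\le2A$. By (9) and Cauchy–Schwarz, measures $\pi,\pi'$ on $B$ of equal mass satisfy $\mathrm{SOT}(\pi,\pi')\le8\|\int\Phi\,d(\pi-\pi')\|$.

The set $Z=\{\int\Phi\,d\pi:0\le\pi\le\mu|_B\}$ is convex and weakly compact. Its support function is $f\mapsto\int\langle f,\Phi\rangle_+d\mu$. Define $Z_n$ in the same way from $\mu_n$. The Hausdorff distance between $Z$ and $Z_n$ equals
$$\sup_{\|f\|\le1}\Big|\int\langle f,\Phi\rangle_+\,d(\mu_n-\mu)\Big|.$$
By symmetrization and the contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12), its expectation is at most $4\sqrt{2A/n}$. With probability $0.99$ it is therefore at most $\eta\sqrt A$, where $\eta=C/\sqrt n\le1/4$. All points of $Z\cup Z_n$ then have norm at most $2\sqrt A$.

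Given $\pi$, choose $\pi''$ on the other side with $\|\int\Phi\,d(\pi-\pi'')\|\le\eta\sqrt A$. The first coordinate shows that the masses differ by at most $\eta$. Scale the heavier measure down to the mass of the lighter one. The factor is at least $1-2\eta$, so its integral of $\Phi$ moves by at most $4\eta\sqrt A$. The resulting pair has $\mathrm{SOT}\le40\eta\sqrt A\le\delta$. ∎

**The true law has small loss.** We check that $\mathrm{USOT}(\alpha,\mu)\le9\rho\varepsilon$ in Theorems 3.1(i) and 3.2. The case $n=\infty$ is immediate. Since $\varphi_{\rm KL}\le\varphi_{\rm P}$, it suffices to treat the partial setting. Center $\mu$ and take $\delta=\rho\varepsilon$.

For Theorem 3.1, take $B=\mathbb R^d$, so that $A\le C$. For Theorem 3.2, take the ball $B$ of radius $\sqrt{d/\varepsilon}$. Since $\Sigma_\mu\preceq I$, we have $A\le1+(d/\varepsilon)^{3/2}$ and $\mu(B^c)\le\varepsilon$. By Chebyshev's inequality, $\mu_n(B^c)\le2\varepsilon$ with probability $0.99$.

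In both cases, the surviving clean points in $B$ define a measure $\pi\le\alpha\wedge\mu_n|_B$ of mass at least $1-3\varepsilon$. Lemma A.5 gives
$$\mathrm{USOT}(\alpha,\mu)\le\delta+2\rho(3\varepsilon+\delta)\le9\rho\varepsilon.$$

In the additive case, use the pair $((1-\varepsilon)\mu_n,(1-\varepsilon)\mu)$. A log-concave law $P$ on $\mathbb R$ with variance at most $1$ satisfies $\mathbb EW_2^2(P_n,P)\le C(\log n)/n$, where $P_n$ is its empirical measure (Bobkov & Ledoux, 2019, Section 6). Hence, with probability $0.99$,
$$\mathrm{SOT}(\mu_n,\mu)\le C(\log n)/n.\tag{14}$$
This is at most $\rho\varepsilon$ under the assumption of Theorem 3.1.

**Remark A.6** (Simulated models). Let $\beta$ have directional fifth central moments at most $C$. Let $\tilde\beta$ be the empirical measure of $C(\rho\varepsilon)^{-2}$ draws from $\beta$. In the partial setting, Lemma A.5 and the triangle inequality for $\mathrm{SOT}^{1/2}$ give the following, with probability $0.99$ and for all $\alpha$. If one of $\mathrm{USOT}(\alpha,\beta)$ and $\mathrm{USOT}(\alpha,\tilde\beta)$ equals $U\le\rho$, then the other is at most $2U+4\rho\varepsilon$. By translation invariance, this holds simultaneously over the location family of $\beta$. The simulated minimum is then at most $22\rho\varepsilon$. So each simulated minimizer has true loss at most $48\rho\varepsilon$ and is a fit.

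### A.4 Upper bounds: Proof of Theorem 3.1(i) and Theorem 3.2

*Proof of Theorem 3.1(i).* Let $\beta$ be a fit, with normalized optimal marginals $p,q$. By (10), $\mathrm{SOT}(p,q)\le C\rho\varepsilon$ and $\mathrm{KL}(p|\alpha)+\mathrm{KL}(q|\beta)\le C\varepsilon$.

Applying (7) to linear functions gives $|b_q-b_\beta|\le\sqrt{2\mathrm{KL}(q|\beta)}\le C\sqrt\varepsilon$. Sub-Gaussianity also gives $\int e^{(v\cdot(x-b_\beta))^2/4}d\beta\le\sqrt2$ for unit $v$, so (7) yields $\Sigma_q\preceq2I$. By (11),
$$|b_p-b_\beta|\le C(\sqrt\varepsilon+\sqrt{d\rho\varepsilon}),\qquad\|\Sigma_p\|_{\rm op}\le C(1+d\sqrt{\rho\varepsilon}).$$
Since $\mu$ is also a fit, it has a marginal $p'$ satisfying the same bounds with $\mu$ in place of $\beta$. Both $p$ and $p'$ are within Hellinger distance $C\sqrt\varepsilon$ of $\alpha$. So (8) gives
$$|b_p-b_{p'}|^2\le C\varepsilon(1+d\sqrt{\rho\varepsilon}).$$
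Adding the three bounds proves (2), because $\sqrt{d\rho\varepsilon}\le\varepsilon^{3/4}(\rho d^2)^{1/4}$ when $\rho\le\varepsilon$. ∎

*Proof of Theorem 3.2.* (i) By the VC inequality, with probability $0.99$ the measures $\mu_n$ and $\mu$ differ by at most $\varepsilon$ on every halfspace.

Let $\beta$ be a fit, and translate so that $b_\beta=0$. Define $w$, $\alpha'=w\pi_1$ and $\beta'=w\pi_2$ as in Appendix A.2. We have $M\ge1-25\varepsilon$ and $\int(1-w)\,d\beta\le\varepsilon/2$. By (4), $\alpha'\le\alpha$ and $\beta'\le\beta$ both have mass at least $1-C\varepsilon$.

Fix a unit vector $v$. Let $P$ and $Q$ be the normalizations of $v_\sharp\alpha'$ and $v_\sharp\beta'$. By (4), their $k$-th moments are at most $2$, and their first two moments differ by at most $C\varepsilon$. In each of the pairs $(P,v_\sharp\mu)$ and $(Q,v_\sharp\beta)$, the distribution functions $F,G$ differ by at most $C\varepsilon$.

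By Chebyshev's inequality, $P([-3,3])\ge7/9$, and $v_\sharp\mu$ gives mass at least $8/9$ to the interval of radius $3$ about $v\cdot b_\mu$. These intervals must intersect, so $|v\cdot b_\mu|\le6$. All four laws therefore have $k$-th moment at most $7^k$. For either pair and $j\in\{1,2\}$ with $j<k$,
$$\int|s|^{j-1}|F-G|\,ds\le\int|s|^{j-1}\min\big(C\varepsilon,(7/|s|)^k\big)\,ds\le C\varepsilon^{1-j/k}.$$
Up to a constant, this integral bounds the difference of the $j$-th moments and, by (9), also $W_j^j$. Comparing moments along the chain $v_\sharp\mu$, $P$, $Q$, $v_\sharp\beta$ gives the claims on $b_\beta$ and $\Sigma_\beta$. We also obtain $W_j^j(P,v_\sharp\mu)\le C\varepsilon^{1-j/k}$.

It remains to remove the window. Write $v_\sharp\hat\pi=(1-\eta)P+\eta P'$, where $\eta P'=v_\sharp((1-w)\pi_1)/M$ and $\eta\le3\varepsilon$. Since $d\sqrt{\rho\varepsilon}\le\varepsilon$, (11) gives $|\int(v\cdot x)^2d(\pi_1-\pi_2)|\le C\varepsilon$. Combining this with (4) for $j=2$, and then using Hölder's inequality,
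$$\int(v\cdot x)^2(1-w)\,d\pi_1\le\int(v\cdot x)^2(1-w)\,d\pi_2+C\varepsilon\le C\varepsilon^{1-2/k}.$$
Hence $\eta W_2^2(P',P)\le C\varepsilon^{1-2/k}$. It follows that $W_2^2(v_\sharp\hat\pi,P)\le C\varepsilon^{1-2/k}$ and $W_1(v_\sharp\hat\pi,P)\le\eta W_2(P',P)\le C\varepsilon^{1-1/k}$. The triangle inequality concludes.

(ii) Applying (5) to $\beta$ and to $\mu$ gives $\mathrm{MBL}(\beta,\mu)\le C\varepsilon$. By Chebyshev's inequality, this forces $|b_\beta-b_\mu|\le C$.

Let $f$ be $1$-Lipschitz with $f(v\cdot b_\mu)=0$, and clip it at $\pm\Lambda$, where $\Lambda=C\sqrt{\log(1/\varepsilon)}$. By sub-Gaussianity, clipping changes its integrals against $v_\sharp\beta$ and $v_\sharp\mu$ by at most $\varepsilon$. The clipped function divided by $\Lambda$ is admissible for BL. This gives the bound on $\mathrm{MSW}_1$.

The last claim follows from
$$\mathrm{BL}(\mathcal N(s,1),\mathcal N(s',1))\ge c\min(1,|s-s'|),\tag{15}$$
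which is seen by testing against $x\mapsto\max(-1,\min(1,x-s'))$ and its negative. ∎

### A.5 High-dimensional limit: Proof of Theorem 3.4

In this proof, $O(\cdot)$ hides constants that do not depend on $d$, $\theta$ or $\rho$.

*Upper bound.* Let $(P',Q')$ be feasible for $\mathrm M_k$ with finite cost, so that both are compactly supported. Take $\pi_1=P'\otimes\mathcal N(0,I_{d-1})$ and $\pi_2=Q'\otimes\mathcal N(0,I_{d-1})$. Their penalties equal those of $P'$ and $Q'$.

To bound $\mathrm{SOT}(\pi_1,\pi_2)$, we may normalize the common mass to $1$, the zero case being trivial. We may also translate both measures so that $Q'$ is centered, which preserves the equality of their first $k$ moments. The slices are the laws of $\theta_1s+\sqrt{1-\theta_1^2}\,Z$, with $Z\sim\mathcal N(0,1)$ and $s\sim P'$ or $s\sim Q'$.

For small $|\theta_1|$, Lemma A.3 bounds their transport cost by $O(\theta_1^{2k+2})$. For other $\theta$ the cost is $O(1)$, so the same bound holds. Hence $\mathrm{SOT}(\pi_1,\pi_2)=O(d^{-k-1})=o(\rho)$.

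*Lower bound.* Let $(\pi_1,\pi_2)$ be optimal. Their mass is at most $e$, their KL divergences to $\alpha_d$ and $\beta_d$ are at most $2$, and $\mathrm{SOT}(\pi_1,\pi_2)\le2\rho$. Apply (13) with $\tau=1$ to $\pi_1/e$ and $\pi_2/e$. For $j\le k$, it gives
$$\int x_1^j\,w\,d(\pi_1-\pi_2)=O(\sqrt{\rho d^j})\to0.$$
By the law of large numbers, $w\to e^{-1/2}$ in probability under $\alpha_d$ and $\beta_d$. The KL bounds make the densities of $\pi_1$ and $\pi_2$ uniformly integrable, so $\int|w-e^{-1/2}|\,d\pi_i\to0$. As $x_1$ is bounded on the supports, $\int x_1^j\,d(\pi_1-\pi_2)\to0$ for $j\le k$.

The first-coordinate marginals have bounded mass and lie on a fixed compact set. Every weak limit point of this pair is therefore feasible for $\mathrm M_k$. The data processing inequality and lower semicontinuity of $\mathrm D_\varphi$ give $\liminf\rho^{-1}\mathrm{USOT}\ge\mathrm M_k(P,Q)$.

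*SUOT.* The description of the slices gives $\|\theta_\sharp\alpha_d-\theta_\sharp\beta_d\|=O(|\theta_1|)$. So $\rho^{-1}\mathrm{SUOT}=O(\int|\theta_1|\,d\sigma)=O(d^{-1/2})$. ∎

**Remark A.7** (Mass creation). Fix $k$. Solving a Vandermonde system gives a signed measure on $\{0,R,\dots,kR\}$ with the same moments up to order $k$ as $P-Q$, and with total variation $O(1/R)$. Add its negative part to $P$ and its positive part to $Q$. Under the full total variation penalty this costs $O(\rho/R)$. The upper bound above then gives $\rho^{-1}\mathrm{USOT}\to0$ whenever $\rho d^{k+1}\to\infty$, since $R$ is arbitrary.

### A.6 Lower bounds: Proof of Theorem 3.1(ii) and Theorem 3.5

Let $\alpha=(1-\varepsilon)\gamma_0+\varepsilon\gamma_{re_1}$ with $r\le\sqrt d/4$, so that $b_\alpha=\varepsilon re_1$. Put $t=r\theta_1$ and $\xi(\theta)=2\varepsilon t^2e^{t^2/2}$. By (12), $\xi(\theta)^2$ bounds both the $\chi^2$ divergence and the squared $W_2$ distance from $\theta_\sharp\alpha$ to $\theta_\sharp\gamma_{b_\alpha}$.

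The even moments of $\sqrt d\,\theta_1$ are at most those of $\mathcal N(0,1)$. By Markov's inequality, with probability $0.99$,
$$\int\xi^2\,d\sigma_K\le C\varepsilon^2r^4/d^2.\tag{16}$$
Below, $c_0$ is a small absolute constant, and the constants $c,C$ in the intermediate estimates do not depend on it.

*Proof of Theorem 3.1(ii).* Take $r=c_0(\rho d^2/\varepsilon)^{1/4}$. The assumptions on $\rho$ give $r\le c_0\sqrt d$ and $\varepsilon r^2\ge c_0^2$.

Let $u$ be a minimizer. By (16),
$$\mathrm{USOT}(\alpha,\gamma_u)\le\mathrm{SOT}(\alpha,\gamma_{b_\alpha})\le C\varepsilon^2r^4/d^2=Cc_0^4\rho\varepsilon.$$
By (10), the normalized marginals $p,q$ have KL divergences at most $\kappa=Cc_0^4\varepsilon$, and $\mathrm{SOT}(p,q)\le C\varepsilon^2r^4/d^2$. As before, $\Sigma_q\preceq2I$.

For $\lambda>0$ we have $\log\int e^{-\lambda(x_1-\varepsilon r)}d\alpha\le\lambda^2(1+\varepsilon r^2)/2$. So (7) and (11) give
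$$\varepsilon r-e_1\cdot b_p\le\sqrt{2\kappa(1+\varepsilon r^2)},\qquad|b_p-b_q|\le C\varepsilon r^2/\sqrt d,\qquad|b_q-u|\le\sqrt{2\kappa}.$$
Each right side is at most $Cc_0\varepsilon r$. Thus $e_1\cdot u\ge\varepsilon r/2$ for small $c_0$. ∎

*Proof of Theorem 3.5(i).* Take $r=c_0\sqrt d$. Let $a=2$ in the KL setting and $a=1$ in the partial setting, and put $\psi(\delta)=\min(\delta^2,\rho\delta^a)$.

For probability measures $P,Q$ on $\mathbb R$, we have $\mathrm{UOT}(P,Q)\le W_2^2(P,Q)$. We also have $\mathrm{UOT}(P,Q)\le\rho\,\chi^2(P|Q)^{a/2}$, by taking both marginals equal to $P$ (KL setting) or to $P\wedge Q$ (partial setting). So (16) gives
$$\mathrm{SUOT}(\alpha,\gamma_{b_\alpha})\le\psi(Cc_0^2\varepsilon).$$

Conversely, let $U=\mathrm{UOT}(P,Q)$, with optimal marginals $\pi_1,\pi_2$ of mass at most $e$. Then $\|P-\pi_1\|+\|Q-\pi_2\|\le C(U/\rho)^{1/a}$. In the KL setting this follows from $(\sqrt t-1)^2\le\varphi_{\rm KL}(t)$ and Cauchy–Schwarz. Hence $\mathrm{BL}(P,Q)\le C((U/\rho)^{1/a}+\sqrt U)$, which means that $U\ge\psi(c\,\mathrm{BL}(P,Q))$.

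Now let $|u|\le\varepsilon r/2$. By (D1), $|\theta\cdot(b_\alpha-u)|\ge c\,c_0\varepsilon$ on a set of $\sigma_K$-measure at least $c$. By (16) and Chebyshev's inequality, $\xi\le Cc_0^2\varepsilon$ on at least half of that set. For those $\theta$ and small $c_0$, (15) gives
$$\mathrm{BL}(\theta_\sharp\alpha,\theta_\sharp\gamma_u)\ge c\,c_0\varepsilon-\xi\ge c\,c_0\varepsilon/2.$$
Hence $\mathrm{SUOT}(\alpha,\gamma_u)\ge c\,\psi(c\,c_0\varepsilon)$. Since $\psi(\lambda\delta)\le\lambda\psi(\delta)$ for $\lambda\le1$, this exceeds $\psi(Cc_0^2\varepsilon)$ for small $c_0$, whatever $\rho$ is. So $u$ is not a minimizer. ∎

*Proof of Theorem 3.5(ii).* Let $x_1,\dots,x_n$ be the data and put $\omega=C\sqrt{d\log n}$. For small $c$ in the assumption on $n$, we have $\omega\le\varepsilon^2d/128$. With probability $0.9$, $\big||x_i|^2-d\big|\le\omega$ for all $i$, and $|b_\alpha|\ge\varepsilon\sqrt d/4$.

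Let $Z_s$ be a noncentral $\chi^2_d$ variable with noncentrality $s$. If $Y\sim\gamma_u$, then $|x_i-Y|^2$ has the law of $Z_{s_i(u)}$, where $s_i(u)=|x_i-u|^2$. We have $\mathbb EZ_s=d+s$, and for $t\ge0$,
$$\log\mathbb Ee^{-tZ_s}=-\frac d2\log(1+2t)-\frac{st}{1+2t}\le-t(d+s)+t^2(d+2s).\tag{17}$$

We claim that minimizing UOT amounts to maximizing a function $G$ such that, for some convex and strictly decreasing $H$,
$$\frac1n\sum_iH(s_i(u))\le G(u)\le\frac1n\sum_iH(s_i(u)-\omega).\tag{18}$$
The lower bound holds for all $u$. The upper bound holds when every $s_i(u)$ lies in $[d/4,3d]$.

*The claim in the KL setting.* Optimizing over the total mass gives $\mathrm{UOT}=2\rho(1-\sqrt G)$, where
$$\log G=\sup_\pi\Big\{-\frac1\rho\int|x-y|^2d\pi-\mathrm{KL}(\pi_1|\alpha)-\mathrm{KL}(\pi_2|\gamma_u)\Big\}$$
and the supremum is over probability plans with marginals $\pi_1,\pi_2$. Let $H(s)=\mathbb Ee^{-Z_s/\rho}$, which is proportional to $e^{-s/(\rho+2)}$.

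The two KL terms sum to at most $\mathrm{KL}(\pi|\alpha\otimes\gamma_u)$. The Gibbs variational principle then gives the lower bound.

For the upper bound, put $\zeta_i(y)=e^{-|x_i-y|^2/\rho}/H(s_i)$. We have $-|x_i-y|^2/\rho\le\log H(s_i)+\log\max_l\zeta_l(y)$. Applying (7) to each marginal yields
$$G\le\frac{e^\Lambda}n\sum_iH(s_i),\qquad \Lambda=\log\mathbb E\max_i\zeta_i(Y).$$
Bounding the maximum by the sum gives $\Lambda\le\log n$. Bounding it by the $\ell^\lambda$ norm, and using (17) and $H(s)\ge e^{-(d+s)/\rho}$, gives $\Lambda\le(\log n)/\lambda+7d\lambda/\rho^2$ for every $\lambda\ge1$.

Take $\lambda=\rho\sqrt{(\log n)/7d}$ if this is at least $1$, and use the first bound otherwise. In both cases $\rho\Lambda\le2\sqrt{7d\log n}$. Hence $(\rho+2)\Lambda\le\omega$, which is the upper bound in (18).

*The claim in the partial setting.* Here $\mathrm{UOT}=2\rho-G$, where $G$ is the maximum of $\mathbb E(2\rho-|X-Y|^2)_+$ over couplings of $\alpha$ and $\gamma_u$. Let $H(s)=\mathbb E(2\rho-Z_s)_+$.

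By the Laplace transform in (17), $(Z_s)_{s\ge0}$ can be realized with independent, stationary, nonnegative increments. As $z\mapsto(2\rho-z)_+$ is convex and nonincreasing, $H$ is convex, and it is strictly decreasing. The product coupling gives the lower bound.

Let $F_s$ be the distribution function of $Z_s$. In any coupling, the law of $Y$ given the index $i$ has density at most $n$ with respect to $\gamma_u$. So, with $s=s_i$, its contribution is at most $\int_0^{2\rho}\min(1,nF_s)$. Since $H(s-\omega)=\int_0^{2\rho}F_{s-\omega}$, it suffices to show that
$$I(y)=\int_0^y\big(\min(1,nF_s)-F_{s-\omega}\big)\le0\quad\text{for all }y.$$
The noncentral $\chi^2$ family has monotone likelihood ratio, so $F_s/F_{s-\omega}$ is nondecreasing. The integrand is therefore first nonpositive and then nonnegative, and $I(y)\le\max(0,I(\infty))$.

The law with distribution function $\min(1,nF_s)$ has density at most $n$ with respect to that of $Z_s$. By (7) and (17), its mean is at least $d+s-2\sqrt{7d\log n}\ge\mathbb EZ_{s-\omega}$. This says that $I(\infty)\le0$, and (18) is proved.

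*Conclusion.* Let $u$ maximize $G$. We may assume $|u|\le\sqrt d/4$, so that the upper bound in (18) applies at $u$. We have
$$s_i(u)-\omega=\tfrac12s_i(2u)+\tfrac12(|x_i|^2-2|u|^2-2\omega).$$
Convexity and monotonicity of $H$ give $G(u)\le\frac12G(2u)+\frac12H(d-2|u|^2-3\omega)$. Since $G(2u)\le G(u)$, we get $G(u)\le H(d-2|u|^2-3\omega)$.

On the other hand, Jensen's inequality gives $G(u)\ge G(b_\alpha)\ge H(d+\omega-|b_\alpha|^2)$. As $H$ is strictly decreasing,
$$2|u|^2\ge|b_\alpha|^2-4\omega\ge\varepsilon^2d/32.\qquad∎$$

## B Postponed proofs for Section 4

Put $\ell=\log(1/\varepsilon)$ and $S_0=\varepsilon^2/d^2$. For $p\in\mathcal W$, let $S_\theta(p)=W_2^2(\theta_\sharp p,\theta_\sharp\gamma_{b_p})$ and $S(p)=\int S_\theta(p)\,d\sigma_K$. Separating the means on each slice gives
$$\mathrm{SOT}(p,\gamma_u)=S(p)+\int(\theta\cdot(b_p-u))^2\,d\sigma_K.\tag{19}$$

We work on the intersection of three events. The first is that of Lemma A.1. The second is (14), which gives $S(\mu_n)\le S_0$. The third is the stability of Gaussian samples (Diakonikolas & Kane, 2023, Chapter 3): if $n\ge Cd/\varepsilon^2$, then with probability $0.99$ every probability measure $q\le\mu_n/(1-2\varepsilon)$ satisfies
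$$|b_q-u^*|\le C\varepsilon\sqrt\ell,\qquad\|\Sigma_q-I\|_{\rm op}\le C\varepsilon\ell.$$

**Lemma B.1.** *For every $p\in\mathcal W$, with $S=S(p)$,*
$$|b_p-u^*|^2\le C\big(\varepsilon^2\ell+\varepsilon d(\sqrt S+S)\big).\tag{20}$$

*Proof.* We follow the standard certificate argument of robust mean estimation. Since $p\le\mu_n+\frac{\varepsilon}{1-\varepsilon}\nu$, we can write $p=(1-2\varepsilon)q+2\varepsilon q'$, with $q,q'$ probability measures and $(1-2\varepsilon)q\le\mu_n$. Then
$$\Sigma_p\succeq(1-2\varepsilon)\Sigma_q+2\varepsilon(1-2\varepsilon)(b_{q'}-b_q)(b_{q'}-b_q)^\top.$$
By stability,
$$|b_p-b_q|^2=4\varepsilon^2|b_{q'}-b_q|^2\le C\varepsilon(\|\Sigma_p-I\|_{\rm op}+\varepsilon\ell).$$
Conclude with (11), applied to $p$ and $\gamma_{b_p}$, and with the bound on $|b_q-u^*|$. ∎

**Lemma B.2** (Descent). *If $p\in\mathcal W$ and $S=S(p)\ge16S_0$, then*
$$L(b_p)\le S-\tfrac1{64}\min(S,S^{3/2}).$$

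*Proof.* For $t\in(0,1]$, let $p_t=(1-t)p+t\mu_n$, which lies in $\mathcal W$. Put $s=s(\theta)=\theta\cdot(b_{\mu_n}-b_p)$ and $\bar S_\theta=(1-t)S_\theta(p)+tS_\theta(\mu_n)$.

Convexity of $W_2^2$ in its first argument gives
$$S_\theta(p_t)\le\bar S_\theta+t(1-t)s^2.$$
When $|s|\le1$, there is a better bound. By joint convexity, $\theta_\sharp p_t$ is within $W_2$ distance $\bar S_\theta^{1/2}$ of the mixture $(1-t)\theta_\sharp\gamma_{b_p}+t\,\theta_\sharp\gamma_{b_{\mu_n}}$. By (12), this mixture is within $4ts^2$ of $\theta_\sharp\gamma_{b_{p_t}}$. Therefore
$$S_\theta(p_t)\le(1+t/2)\bar S_\theta+16(1+2/t)t^2s^4.$$
Combining the two cases and integrating over $\theta$,
$$S(p_t)\le(1-t/2)S+2tS_0+48t\int\min(s^2,s^4)\,d\sigma_K.\tag{21}$$

We now bound $s$. Suppose first that $S\le1$. Then (D2), (20) and $S_0\le S$ give
$$\Big(\int s^4d\sigma_K\Big)^{1/2}\le\frac{C|b_{\mu_n}-b_p|^2}d\le C\varepsilon\ell\sqrt S.$$
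Suppose next that $S\ge1$. We have $\|p-\mu_n\|\le4\varepsilon$ and $\theta^\top\Sigma_p\theta\le2+2S_\theta(p)$, with the same variance bound for $\mu_n$. So (8) gives $\int s^2d\sigma_K\le C\varepsilon S$.

In both cases, for small $\varepsilon$,
$$48\int\min(s^2,s^4)\,d\sigma_K\le S/8,\qquad\int s^2d\sigma_K\le\max(\sqrt S,S).$$
Since $2S_0\le S/8$, (19) and (21) yield
$$L(b_p)\le\mathrm{SOT}(p_t,\gamma_{b_p})\le S-tS/4+t^2\max(\sqrt S,S).$$
Take $t=\min(\sqrt S,1)/8$. ∎

*Proof of Theorem 4.1.* The matrix $A=\int\theta\theta^\top d\sigma_K$ is positive definite by (D1). By (19), $L(u)-u^\top Au$ is a minimum of affine functions of $u$ over the compact set $\mathcal W$. The set of minimizers in (6) is convex. Danskin's theorem therefore shows that the Clarke subdifferential of $L$ at $u$ is
$$\{2A(u-b_p):\ p\text{ is optimal in (6)}\}.$$
At a stationary point, $u=b_p$ for some optimal $p$, and so $L(b_p)=S(p)$. Lemma B.2 forces $S(p)<16S_0$. Then (20) gives $|u-u^*|\le C\varepsilon\sqrt\ell$.

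For the algorithm, put $p_0=\alpha\in\mathcal W$ and $a_j=S(p_j)$, so that $a_0\le2+2D^2$. By (19), $a_{j+1}\le L(b_{p_j})+S_0^{3/2}/2$. If $a_j<16S_0$, this gives $a_{j+1}\le17S_0$. Otherwise, Lemma B.2 gives
$$a_{j+1}\le a_j-\tfrac1{128}\min(a_j,a_j^{3/2}).$$
So $a_j\le1$ after $C\log(2+D)$ steps. From then on, $a_j^{-1/2}$ increases by at least $1/256$ per step until $a_j<16S_0$. This takes at most $Cd/\varepsilon$ further steps. Afterwards $a_j\le17S_0$ at every step, and (20) gives the claim. ∎
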